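# Mixing of Langevin Diffusion Models with Empirical Scores on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Langevin diffusion model follows the score of a Gaussian-smoothed data distribution. For data on a manifold, the population version of this diffusion mixes quickly at all small noise levels. We study the version driven by the exact minimizer of the empirical score matching loss. For $n$ samples from a $d$-dimensional manifold, we determine its Poincaré and log-Sobolev constants simultaneously for all noise levels $\sigma\le 1$, up to polylogarithmic factors and an arbitrarily small relative change in $\sigma$. The answer involves two lengths: the percolation radius and the connectivity radius of the sample. It gives a sharp threshold for slow mixing at an explicit multiple of $n^{-1/d}(\log n)^{1/d-1/2}$. When $d\ge3$, the model can therefore memorize its training set and still mix in time $n^{o(1)}$. When $d=1$, it can have an accurate stationary law and a superpolynomial relaxation time. For $d\ge2$, we also prove that its Poincaré constant converges to that of the data distribution if and only if $n\sigma^d\to\infty$, and we identify the leading error.

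## 1 Introduction

A Langevin diffusion model estimates the score of the noise-perturbed data distribution and uses it as the drift of a diffusion (Song and Ermon, 2019). It is a useful generator only if its stationary law is accurate and is reached quickly.

Tang and Yang (2024) analyze this model for a distribution $\mu$ on a $d$-dimensional manifold. Two facts enter their analysis. First, Gaussian smoothing at level $\sigma$ increases the Poincaré constant of $\mu$ by at most $\sigma^2$. Second, the Gaussian kernel density estimator (KDE) is close in $\chi^2$ to the smoothed distribution once $n\sigma^d$ exceeds a power of $\log n$. They use the KDE only to initialize the diffusion. However, the KDE is also the stationary law of the model whose score minimizes their training loss without constraints. Closeness in $\chi^2$ does not transfer a Poincaré inequality, since one isolated sample can trap the diffusion while carrying negligible mass. This leads to the following question: *does the empirical Langevin diffusion inherit the fast mixing of the population diffusion, and down to what noise level?*

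**Related works.** Block et al. (2020) and Tang and Yang (2024) prove functional inequalities for the smoothed population distribution. General results on Gaussian mixtures (Bardet et al., 2018; Chen et al., 2021) apply to the KDE, but give constants exponential in $\sigma^{-2}$. Chafaï and Malrieu (2010) study mixtures of two components.

The closest work is Caputo and Faggionato (2007), on random walks over a point process in a box with jump rates $\exp(-|x-y|^\alpha)$. They prove diffusive mixing for $\alpha<d$ and, for Poisson points, a transition at $\alpha=d$. Their intensity is fixed, which corresponds to constant $n\sigma^d$, and our critical dimension $d=2$ is the analogue of their transition. The principle that hopping transport is governed by a percolation threshold is due to Ambegaokar et al. (1971); Faggionato (2023) gives a rigorous treatment of Mott's law. For Euclidean samples, the connectivity radius is identified by Penrose (1999).

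Spectral convergence has mostly been studied for graph Laplacians. The rates of García Trillos et al. (2025) and the limit theorems of Li et al. (2025) concern bandwidths above the connectivity scale $(\log n/n)^{1/d}$. Armstrong and Venkatraman (2023) reach the percolation scale in flat domains by restricting to the giant cluster. See Bae and Polonik (2026) and Divol (2026) for recent expansions and stability bounds, and Pillaud-Vivien et al. (2020) for a kernel method that estimates Poincaré constants.

**Our contributions.** Theorem 1 gives matching upper and lower bounds on the relaxation time, with exact constants in the exponents, for every $\sigma\le1$. For example, when $d\ge3$ and $\sigma=n^{-1/d}$, it replaces the general mixture bound $\exp(O(n^{2/d}))$ by a power of $\log n$. Theorem 2 shows that, for $d\ge 2$, spectral consistency is equivalent to $n\sigma^d\to\infty$. This range extends below the connectivity scale, although no samples are discarded. Necessity follows from an expansion of the eigenvalues, Theorem 3, which holds throughout this range.

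## 2 Langevin Diffusion and the Empirical Score

### 2.1 The model

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu$ on $\mathbb R^D$, with empirical measure $\mu_n$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_D)$, and put
$$p_\sigma=\mu*\phi_\sigma,\qquad \widehat p_\sigma=\mu_n*\phi_\sigma .$$
With $Z\sim\mathcal N(0,I_D)$, the score matching loss is $n^{-1}\sum_i\mathbb E_Z|S(X_i+\sigma Z)+Z/\sigma|^2$. Its minimizer over all vector fields is $\nabla\log\widehat p_\sigma$ (Vincent, 2011). We study the resulting diffusion
$$\mathrm dY_t=\nabla\log\widehat p_\sigma(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{1}$$

### 2.2 Relaxation time

For a probability measure $\nu$, let $C_{\rm PI}(\nu)\le C_{\rm LS}(\nu)$ be the best constants in
$$\mathrm{Var}_\nu(F)\le C_{\rm PI}\int|\nabla F|^2\mathrm d\nu,\qquad \mathrm{Ent}_\nu(F^2)\le 2C_{\rm LS}\int|\nabla F|^2\mathrm d\nu .$$
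The relaxation time of (1) is $C_{\rm PI}(\widehat p_\sigma)$. The initial law $\mathcal N(0,I_D)$ has relative entropy $O(\sigma^{-2})$ with respect to $\widehat p_\sigma$. From this start, total variation error $\varepsilon$ is therefore reached in time $O(C_{\rm LS}(\widehat p_\sigma)\log\frac2{\sigma\varepsilon})$. We will use the convolution inequality
$$C_{\rm PI}(\nu*\phi_s)\le C_{\rm PI}(\nu)+s^2, \tag{2}$$
whose proof in Tang and Yang (2024, Appendix D.6) applies to any $\nu$.

The potential $-\log\widehat p_\sigma$ differs from $|y|^2/(2\sigma^2)$ by a function with bounded gradient and Hessian. Hence the negative generator of (1) has discrete spectrum $0=\widehat\lambda_0<\widehat\lambda_1\le\cdots$, and $C_{\rm PI}(\widehat p_\sigma)=1/\widehat\lambda_1$.

## 3 Main Results

The distribution $\mu$ is fixed and $n\to\infty$. "With high probability" means with probability tending to one.

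### 3.1 Assumptions

**Assumption A (Manifold):** $\mathcal M\subset\mathbb R^D$ is a compact, connected, $C^\infty$ submanifold of dimension $d\ge1$ without boundary.

**Assumption B (Density):** $\mu=f\,\mathrm{vol}_{\mathcal M}$, where $f$ is $C^\infty$ and $f_{\min}=\min f>0$.

Both assumptions are in force throughout. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $u\mapsto-f^{-1}\mathrm{div}(f\nabla u)$ on $\mathcal M$. Then $C_{\rm PI}(\mu)=1/\lambda_1$.

### 3.2 Relaxation time at all noise levels

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. For $d\ge2$, let $\kappa_d$ be the critical intensity for percolation of the graph joining Poisson points in $\mathbb R^d$ at distance at most one. Define
$$r_n=\Big(\frac{\kappa_d}{nf_{\min}}\Big)^{1/d},\qquad R_n=\Big(\frac{\log n}{\omega_d\,nf_{\min}}\Big)^{1/d},$$
$$\Gamma_n(\sigma)=\begin{cases}\exp\big(\frac{r_n^2}{8\sigma^2}\big)+n^{-2/d}\exp\big(\frac{R_n^2}{8\sigma^2}\big),&d\ge2,\\[4pt] 1+n^{-1}\exp\big(\frac{R_n^2}{2\sigma^2}\big),&d=1.\end{cases}$$

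**Theorem 1 (Relaxation time).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, with high probability, simultaneously for all $\sigma\in(0,1]$,*
$$(\log n)^{-C}\,\Gamma_n\big((1+\varepsilon)\sigma\big)\le C_{\rm PI}(\widehat p_\sigma)\le C_{\rm LS}(\widehat p_\sigma)\le(\log n)^{C}\,\Gamma_n\big((1-\varepsilon)\sigma\big).$$

For $d\ge2$, the first term of $\Gamma_n$ represents the time to cross the sparsest region of the manifold. The second represents the time to leave the most isolated sample. Substituting into Theorem 1 locates the onset of slow mixing.

**Corollary 1.** *Let*
$$\sigma_c=\frac{\sqrt d}{4}\,\frac{(\log n)^{1/d-1/2}}{(\omega_d\,nf_{\min})^{1/d}}\quad(d\ge2),\qquad \sigma_c=\frac{\sqrt{(\log n)/8}}{nf_{\min}}\quad(d=1).$$
*For each fixed $a>0$,*
$$\frac{\log C_{\rm PI}(\widehat p_{a\sigma_c})}{\log n}\longrightarrow\min\Big\{1,\frac2d\Big\}\,\big(a^{-2}-1\big)_+\quad\text{in probability.}$$

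This threshold can be compared with the onset of memorization. If $n\sigma^d\to\infty$, then $\chi^2(\widehat p_\sigma\|p_\sigma)\to0$ in probability (Lemma D.1). If $n\sigma^d\to0$, then $d_{\rm TV}(\widehat p_\sigma,p_\sigma)\to1$. Indeed, for large $t$ the balls of radius $t\sigma$ around the samples carry nearly all of $\widehat p_\sigma$, but have $p_\sigma$-mass $O(t^Dn\sigma^d)$. The order of the two transitions thus depends on the intrinsic dimension.

- If $d=1$ and $1\ll n\sigma\ll\sqrt{\log n}$, the stationary law is accurate in $\chi^2$, but the relaxation time exceeds every power of $n$.
- If $d=2$, the scales coincide, and slow mixing begins at $n\sigma^2=1/(8\pi f_{\min})$.
- If $d\ge3$ and $\sigma_c\le\sigma\ll n^{-1/d}$, the model returns noisy copies of the training samples, yet mixes among all of them in time $n^{o(1)}$.

### 3.3 Recovering the population Poincaré constant

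**Theorem 2 (Consistency threshold).** *Let $d\ge2$ and $\sigma=\sigma_n\to0$. The following are equivalent:*

1. *$n\sigma^d\to\infty$;*
2. *$\widehat\lambda_k\to\lambda_k$ in probability for every $k$;*
3. *$C_{\rm PI}(\widehat p_\sigma)\to C_{\rm PI}(\mu)$ in probability.*

To describe the error, fix a positive eigenvalue $\lambda=\lambda_k=\dots=\lambda_{k'}$, listed with its full multiplicity, and let $\mathcal H\subset L^2(\mu)$ be its eigenspace. Write $\mathrm{II}$ for the second fundamental form and $\mathrm{Ric}_f=\mathrm{Ric}-\nabla^2\log f$. Define three quadratic forms on $\mathcal H$:
$$\mathsf A(u)=\frac{1}{d(4\pi)^{d/2}}\int|\nabla u|^2\,\mathrm{dvol}_{\mathcal M},\qquad \mathsf G_n(u)=\int\big(|\nabla u|^2-\lambda u^2\big)\,\mathrm d\mu_n,$$
$$\mathsf B(u)=\int\big(2|\mathrm{II}(\nabla u,\cdot)|^2-\mathrm{Ric}_f(\nabla u,\nabla u)\big)\,\mathrm d\mu .$$

**Theorem 3 (Leading error).** *Let $d\ge2$, $\sigma\to0$ and $n\sigma^d\to\infty$. Let $q_k\le\dots\le q_{k'}$ be the eigenvalues of*
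$$Q_n=\sigma^2\mathsf B-\frac{\mathsf A}{n\sigma^d}+\mathsf G_n .$$
*Then, for $k\le j\le k'$,*
$$\widehat\lambda_j=\lambda+q_j+o_P\Big(\sigma^2+\frac1{n\sigma^d}\Big).$$

The form $\mathsf G_n$ is centered and of order $n^{-1/2}\le\sigma^2+(n\sigma^d)^{-1}$. In particular, $\sigma=n^{-1/(d+2)}$ recovers $C_{\rm PI}(\mu)$ with error $O_P(n^{-2/(d+2)})$.

When $f$ is constant and $1\ll n\sigma^d\ll\sigma^{-2}$, Theorem 3 and Lemma D.1 give, for each fixed $j\ge1$,
$$\frac{\widehat\lambda_j}{\lambda_j}=1-\frac{1+o_P(1)}{d}\;\mathbb E\,\chi^2(\widehat p_\sigma\|p_\sigma).$$
Thus the divergence that Tang and Yang bound for initialization also measures how much the empirical diffusion slows down. The factor $1/d$ agrees with the classical formula for the effective permittivity of a weakly inhomogeneous medium (Landau and Lifshitz, 1984, §9).

## 4 Technical Highlights

**Paths at two scales.** Write $PF(x)=\mathbb EF(x+\sigma Z)$. The cost of moving between two Gaussian components is bounded as follows.

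**Lemma 1.** *If $|x-x'|\le\ell$, then*
$$\big(PF(x)-PF(x')\big)^2\le\tfrac12\,\ell^2e^{\ell^2/(8\sigma^2)}\big(P|\nabla F|^2(x)+P|\nabla F|^2(x')\big).$$

*Proof.* Put $x_t=(1-t)x+tx'$. The left side is at most $\ell^2\int_0^1P|\nabla F|^2(x_t)\,\mathrm dt$. Moreover,
$$\phi_\sigma(y-x_t)=e^{t(1-t)|x-x'|^2/(2\sigma^2)}\,\phi_\sigma(y-x)^{1-t}\phi_\sigma(y-x')^{t}.$$
Use $t(1-t)\le1/4$, bound the geometric mean by the arithmetic mean, and integrate over $t$. ∎

For $d\ge2$, connecting all samples requires edges of length about $R_n$. Using such edges for long-distance transport would lose the factor $n^{-2/d}$ in $\Gamma_n$, and with it the threshold. We use them only locally, to reach a percolating network whose edges have length about $r_n$. The required geometric event does not involve $\sigma$, so Theorem 1 is uniform in the noise level.

**Reversing the $\chi^2$ bound.** Below the connectivity scale the sample has holes much wider than $\sigma$, so the KDE has no uniform lower bound relative to $p_\sigma$. Its inverse moments can still be controlled.

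**Lemma 2.** *Let $d\ge2$, $\sigma\to0$, $n\sigma^d\to\infty$ and $\rho=\widehat p_\sigma/p_\sigma$. For every $q<\infty$,*
$$\|\rho-1\|_{L^q(p_\sigma)}+\|\rho^{-1}-1\|_{L^q(p_\sigma)}=O_P\big((n\sigma^d)^{-1/2}\big).$$
*In particular, $\chi^2(p_\sigma\|\widehat p_\sigma)=O_P(1/(n\sigma^d))$.*

A hole of radius $j\sigma$ raises $\rho^{-1}$ to at most $e^{O(j^2)}$, and it has probability at most $e^{-cn\sigma^dj^d}$. The second factor dominates when $d\ge2$. Inverse moments then replace uniform ellipticity, as in the homogenization of degenerate conductances (Flegel et al., 2019). To prove Theorem 3, we add to each eigenfunction a corrector that is linear in $\mu_n-\mu$, and apply a quadratic residual bound in the manner of Kato (1949).

## 5 Discussion

The empirical Langevin diffusion inherits the population spectrum exactly when $n\sigma^d\to\infty$, provided $d\ge2$. At smaller noise levels its relaxation time is governed by percolation and by isolated samples. These results concern the unconstrained score minimizer in continuous time. They do not cover size-constrained networks or time discretization. The thresholds do not involve $D$, but our remainder bounds do, and we have not minimized the smoothness assumptions. Removing the logarithmic factors and the slack $\varepsilon$ from Theorem 1 remains open.

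---

# Supplementary Materials

**Notation:** We write $p=p_\sigma$, $\widehat p=\widehat p_\sigma$, $N=n\sigma^d$, $\rho=\widehat p/p$, $\delta=\rho-1$ and $\mathcal E(F)=\int|\nabla F|^2\widehat p$. The Sobolev norm is $\|F\|_{H^1}^2=\mathcal E(F)+\|F\|_{L^2(\widehat p)}^2$. Inequalities for general $F\in H^1$ follow from the case $F\in C_c^\infty$ by density. We put $B(y,r)=\{x\in\mathcal M:|x-y|\le r\}$. Tensor norms are Hilbert–Schmidt norms. Constants $c,C$ may depend on $\mu$, $D$ and fixed parameters, but not on $n$ or $\sigma$.

## A Geometric and Probabilistic Facts

**(A1) Volumes.** We have $\mu(B(y,r))\le Cr^d$ for all $y\in\mathbb R^D$, and $\mu(B(x,r))\ge cr^d$ for $x\in\mathcal M$ and $r\le\operatorname{diam}\mathcal M$. As $r\to0$, $\mu(B(x,r))/(\omega_dr^d)\to f(x)$ uniformly on $\mathcal M$.

**(A2) Reach.** Let $\tau>0$ be the reach of $\mathcal M$. For $x,x^*\in\mathcal M$, the component of $x-x^*$ normal to $\mathcal M$ at $x^*$ has length at most $|x-x^*|^2/(2\tau)$ (Federer, 1959, Theorem 4.18). Hence, if $x^*$ is a nearest point of $\mathcal M$ to $y$ and $a=|y-x^*|$,
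$$\big|\,|y-x|^2-a^2-|x-x^*|^2\big|\le(a/\tau)|x-x^*|^2 .$$

**(A3) Charts.** For small $r$, each $B(x,r)$ has a volume-preserving chart that sends $x$ to $0$ and distorts distances by a factor $1+O(r)$. To construct it, take normal coordinates and replace the first coordinate by the integral of the volume density in that coordinate. We choose these charts measurably in $x$.

**(A4) Gaussian inequalities.** The measure $\mathcal N(x,\sigma^2I_D)$ has $C_{\rm PI}=C_{\rm LS}=\sigma^2$. For $s\ge1$ we also have $\mathbb E|F(x+\sigma Z)-PF(x)|^s\le C_s\sigma^sP|\nabla F|^s(x)$ (Pisier, 1986).

**(A5) Percolation.** Let $d\ge2$, and join points of a Poisson process of intensity $\kappa$ at distance at most one. We use two standard results (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10).

- If $\kappa<\kappa_d$, the component of an added point at the origin has more than $j$ points with probability at most $Ce^{-cj}$.
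- Let $\kappa>\kappa_d$ and $\gamma\in(0,1/2)$, and restrict the process to a cube of side $s$. For large $s$, with probability at least $1-e^{-cs}$, one component has diameter at least $s/2$ and all others have diameter less than $\gamma s$.

## B Proofs of Main Results

### B.1 Proof of Theorem 1

An *$\ell$-path* is a sequence of samples with consecutive distances at most $\ell$. An *$\ell$-cluster* is a maximal set of samples connected by such paths. Put
$$b=n^{-1/d}\log^2n,\qquad m=\log^{2d+1}n .$$
Fix a maximal $b$-separated set $\mathcal A\subset\mathcal M$. For $a,a'\in\mathcal A$, write $a\sim a'$ if $|a-a'|\le3b$.

**Lemma B.1.** *Fix $\varepsilon\in(0,1/2)$. There are constants $L,c$ and a small nonrandom ball $B_0\subset\mathcal M$, independent of $n$, such that the following hold with high probability.*

*(a) Every ball of radius $Lb$ contains at most $m$ samples.*

*If $d\ge2$:*

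*(b) There are samples $x_a\in B(a,\sqrt d\,b)$, $a\in\mathcal A$, such that $x_a$ and $x_{a'}$ are joined by a $(1+\varepsilon)r_n$-path in $B(a,Lb)$ whenever $a\sim a'$.*

*(c) For each $a\in\mathcal A$, any two samples in $B(a,\sqrt d\,b)$ are joined by a $(1+\varepsilon)R_n$-path in $B(a,Lb)$.*

*(d) Every $(1-\varepsilon)r_n$-cluster meeting $B_0$ has diameter at most $Lb$.*

*(e) Some sample is at distance at least $(1-\varepsilon)R_n$ from all others.*

*If $d=1$:*

*(f) With $\ell=2(1+\varepsilon)R_n$, the arc lengths $s_i$ between consecutive samples satisfy $\max_i s_i\le\ell$ and $\sum_in^{s_i/\ell}\le n\log n$.*

*(g) The sample splits into two parts, each of size at least $cn$, at distance at least $2(1-\varepsilon)R_n$. At most $2m$ samples lie within distance $b$ of the opposite part.*

We work on this event, which does not depend on $\sigma$.

**Upper bound.** Put $g=PF$, $G_i=P|\nabla F|^2(X_i)$ and $W(\ell)=\ell^2e^{\ell^2/(8\sigma^2)}$. Then $\sum_iG_i=n\mathcal E(F)$, and (A4) gives
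$$\mathrm{Var}_{\widehat p}(F)\le\sigma^2\mathcal E(F)+\mathrm{Var}_{\mu_n}(g). \tag{3}$$

Suppose first that $d\ge2$. Any numbers $(v_a)_{a\in\mathcal A}$ satisfy
$$\min_t\sum_a(v_a-t)^2\le Cb^{-2}\sum_{a\sim a'}(v_a-v_{a'})^2. \tag{4}$$
To see this, take a partition of unity $(\chi_a)$ with $\chi_a$ supported in $B(a,2b)$ and $|\nabla\chi_a|\le C/b$. On $B(a,b)$, the function $v=\sum_{a'} v_{a'}\chi_{a'}$ obeys
$$|v-v_a|^2+b^2|\nabla v|^2\le C\sum_{a':\,a'\sim a}(v_a-v_{a'})^2 .$$
The Poincaré inequality for $\mu$ and (A1) now give (4).

Let $S_a=\sum_{X_i\in B(a,Lb)}G_i$, so that $\sum_aS_a\le Cn\mathcal E(F)$. If two samples are joined by an $\ell$-path in $B(a,Lb)$, erase its loops and apply Lemma 1, Cauchy–Schwarz and (a). The squared difference of their $g$-values is then at most $mW(\ell)S_a$.

Assign each $X_i$ to some $a(i)\in\mathcal A$ within distance $b$, and set $v_a=g(x_a)$. By (a)–(c) and (4),
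$$\begin{aligned}\mathrm{Var}_{\mu_n}(g)&\le\frac2n\sum_i\big(g(X_i)-v_{a(i)}\big)^2+\frac{2m}n\min_t\sum_a(v_a-t)^2\\&\le Cm^2\Big[W\big((1+\varepsilon)R_n\big)+b^{-2}W\big((1+\varepsilon)r_n\big)\Big]\mathcal E(F).\end{aligned}$$
Together with (3), this proves the upper bound on $C_{\rm PI}$.

For $d=1$, sum the increments of $g$ around the curve. Lemma 1 and Cauchy–Schwarz give $\mathrm{Var}_{\mu_n}(g)\le n\,\mathcal E(F)\sum_iW(s_i)$. Put $\Lambda=e^{\ell^2/(8\sigma^2)}$ and $t_i=s_i/\ell\in[0,1]$. Then
$$e^{s_i^2/(8\sigma^2)}\le\Lambda^{t_i}\le n^{t_i}(1+\Lambda/n).$$
By (f), $n\sum_iW(s_i)\le C(\log n)^3(1+\Lambda/n)$, as required.

For the log-Sobolev constant, put $h=(PF^2)^{1/2}$. The entropy decomposition and (A4) give
$$\mathrm{Ent}_{\widehat p}(F^2)\le2\sigma^2\mathcal E(F)+\mathrm{Ent}_{\mu_n}(h^2).$$
The uniform measure on $n$ points satisfies $\mathrm{Ent}(h^2)\le C(\log n)\mathrm{Var}(h)$ (Diaconis and Saloff-Coste, 1996, Theorem A.1). Since $h\ge|PF|$, we have $\mathrm{Var}_{\mu_n}(h)\le\mathrm{Var}_{\widehat p}(F)$. Hence $C_{\rm LS}\le\sigma^2+C(\log n)C_{\rm PI}$.

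**Lower bound.** A coordinate function that is nonconstant on $\mathcal M$ shows that, with high probability, $C_{\rm PI}(\widehat p)\ge c$ for all $\sigma$. For each length $\ell$ below we may therefore assume $\ell\ge C_0\sigma$ with $C_0$ large, because otherwise the corresponding term of $\Gamma_n$ is bounded. Put $\bar\Phi(t)=\mathbb P(|Z|\ge t/2-1)$. For all $t>0$,
$$t^2\bar\Phi(t)\le Ce^{-(1-\varepsilon)t^2/8}. \tag{5}$$

*The percolation term.* Let $d\ge2$ and $\ell=(1-\varepsilon)r_n$. Fix a Lipschitz function $v$ on $\mathbb R^D$ that equals one on a smaller ball inside $B_0$ and vanishes on $\mathcal M\setminus B_0$. Choose a representative of each $\ell$-cluster. On the ambient $(\ell/2-\sigma)$-neighborhood of the cluster, let $F$ equal the value of $v$ at its representative.

These neighborhoods are at least $2\sigma$ apart, and $|F-v|\le Cb$ on them by (d). Thus $F$ extends to $\mathbb R^D$ with Lipschitz constant $Cb/\sigma$. With high probability, $v$ equals one on a fixed positive fraction of the samples and zero on another such fraction, so $\mathrm{Var}_{\widehat p}(F)\ge c$. Also $\mathcal E(F)\le C(b/\sigma)^2\bar\Phi(\ell/\sigma)$. By (5),
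$$C_{\rm PI}(\widehat p)\ge c\,(\ell/b)^2e^{(1-\varepsilon)\ell^2/(8\sigma^2)} .$$

*The connectivity term.* Split the sample into parts $A,A'$ at distance at least $\ell$. For $d\ge2$, take $A$ to be the singleton in (e) and $\ell=(1-\varepsilon)R_n$. For $d=1$, use (g) and $\ell=2(1-\varepsilon)R_n$. Let $F$ be the truncation to $[-1,1]$ of
$$y\mapsto\big(\mathrm{dist}(y,A')-\mathrm{dist}(y,A)\big)/\sigma .$$
If $X_i$ is at distance $\ell_i$ from the opposite part, then $F$ is constant and equal to $\pm1$ within distance $\ell_i/2-\sigma$ of $X_i$. Therefore $\mathrm{Var}_{\widehat p}(F)\ge c|A||A'|/n^2$, and
$$\mathcal E(F)\le\frac4{n\sigma^2}\Big[2m\,\bar\Phi(\ell/\sigma)+n\,\bar\Phi(b/\sigma)\Big]\le\frac{Cm}{n\ell^2}\,e^{-(1-\varepsilon)\ell^2/(8\sigma^2)} .$$
The last step uses (5), $b\ge c\ell\log n$ and $\ell\ge C_0\sigma$. It follows that $C_{\rm PI}(\widehat p)\ge cm^{-1}\ell^2e^{(1-\varepsilon)\ell^2/(8\sigma^2)}$ for $d\ge2$, with an additional factor $n$ for $d=1$.

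Combining the lower bounds and decreasing $\varepsilon$ completes the proof. ∎

### B.2 Proofs of Theorems 2 and 3

The next three lemmas assume $d\ge2$, $\sigma\to0$ and $N\to\infty$. Put $e_n=\sigma^2+N^{-1}$. For fixed $s\in[1,2)$, Hölder's inequality and Lemma 2 give, uniformly in $H$,
$$\|H\|_{L^s(p)}\le\|\rho^{-1}\|_{L^{s/(2-s)}(p)}^{1/2}\|H\|_{L^2(\widehat p)}=(1+o_P(1))\|H\|_{L^2(\widehat p)}. \tag{6}$$

**Lemma B.2.** *For every $j$, $\widehat\lambda_j\to\lambda_j$ in probability.*

For smooth $u$ on $\mathcal M$, let $U=\chi\cdot(u\circ\mathrm{Proj}_{\mathcal M})$. Here $\chi$ is a fixed smooth cutoff, supported in a tubular neighborhood and equal to one near $\mathcal M$. Define
$$\mathcal R(V,F)=\int(\nabla V\cdot\nabla F-\lambda VF)\,\widehat p,\qquad \mathrm{res}(V)=\sup_{\|F\|_{H^1}\le1}|\mathcal R(V,F)| .$$

**Lemma B.3.** *For fixed $u\in\mathcal H$, we have $\mathcal R(U,U)=\mathsf G_n(u)+\sigma^2\mathsf B(u)+o_P(\sigma^2)$. Moreover, for all $F$,*
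$$\Big|\int(\nabla U\cdot\nabla F-\lambda UF)\,p\Big|\le C\sigma^2\|F\|_{W^{1,3/2}(p)} .$$

**Lemma B.4.** *For every $\eta\in(0,1)$ there is a random linear map $u\mapsto\Psi$ from $\mathcal H$ to $C_c^\infty(\mathbb R^D)$ with the following property. For each fixed unit vector $u$, with probability at least $1-C\eta-o(1)$,*
$$\mathrm{res}(U-\Psi)^2\le C\eta e_n,\qquad\Big|\mathcal E(\Psi)-\frac{\mathsf A(u)}N\Big|\le\frac{C\eta}N,\qquad\|\Psi\|_{L^2(\widehat p)}^2\le\frac\eta N .$$
*The constant $C$ does not depend on $\eta$.*

*Proof of Theorem 3.* Let $\widehat\Pi$ be the projection onto the eigenfunctions of (1) with indices $k,\dots,k'$. By Lemma B.2, with high probability $|\widehat\lambda_j-\lambda|\ge c(1+\widehat\lambda_j)$ for all other $j$. If $V$ has coefficients $V_j$ in an orthonormal eigenbasis, then
$$\mathrm{res}(V)^2=\sum_j\frac{(\widehat\lambda_j-\lambda)^2}{1+\widehat\lambda_j}V_j^2\ge c^2\|V-\widehat\Pi V\|_{H^1}^2 .$$
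Consequently,
$$\big|\mathcal R(V,V)-\mathcal R(\widehat\Pi V,\widehat\Pi V)\big|=\big|\mathcal R(V,V-\widehat\Pi V)\big|\le C\,\mathrm{res}(V)^2 .$$

Take $V=U-\Psi$, and use $\mathcal R(V,V)=\mathcal R(U,U)-\mathcal R(\Psi,\Psi)-2\mathcal R(V,\Psi)$. By Lemmas B.3 and B.4, with probability at least $1-C\eta-o(1)$,
$$\big|\mathcal R(\widehat\Pi V,\widehat\Pi V)-Q_n(u)\big|\le C\sqrt\eta\,e_n,\qquad \big|\|\widehat\Pi V\|_{L^2(\widehat p)}^2-1\big|\le\eta .$$
Since $\mathcal H$ is finite-dimensional, polarization makes both bounds uniform over unit vectors, at the cost of a constant factor. For small $\eta$, the map $u\mapsto\widehat\Pi V$ is thus a bijection onto the range of $\widehat\Pi$. On that range, $\mathcal R$ has eigenvalues $\widehat\lambda_j-\lambda$. The min–max principle gives
$$|\widehat\lambda_j-\lambda-q_j|\le C\sqrt\eta\,e_n+C\eta|q_j| .$$
Since $q_j=O_P(e_n)$ and $\eta$ is arbitrary, the theorem follows. ∎

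*Proof of Theorem 2.* Lemma B.2 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Suppose that statement 3 holds and that $n\sigma^d$ is bounded along a subsequence. Choose $N'\to\infty$ so slowly that $N'\le\log n$ and $N'(C_{\rm PI}(\widehat p_\sigma)-1/\lambda_1)\to0$ in probability. Put $\sigma'=(N'/n)^{1/d}$, which eventually exceeds $\sigma$ along the subsequence. By (2),
$$N'\big(C_{\rm PI}(\widehat p_{\sigma'})-1/\lambda_1\big)\le o_P(1)+N'\sigma'^2=o_P(1).$$
By Theorem 3, the left side converges in probability to $\lambda_1^{-2}\max_u\mathsf A(u)>0$, where the maximum is over unit eigenfunctions for $\lambda_1$. This is a contradiction. ∎

## C Proof of Lemma B.1

Put $\varepsilon_1=\varepsilon/4$. Part (a) follows from Chernoff's bound and a union bound over $\mathcal A$, since the relevant counts have mean $O(\log^{2d}n)$.

### C.1 The percolation scale: parts (b) and (d)

Extend the sample to an infinite i.i.d. sequence. Take its first $\mathrm{Poisson}((1-\varepsilon_1)n)$ points, and keep a point $x$ with probability $f_{\min}/f(x)$. The result is a Poisson process of constant intensity $(1-\varepsilon_1)nf_{\min}$, and with high probability it is contained in the sample. In each chart (A3), it is supercritical at radius $(1+\varepsilon_1)r_n$, because $(1-\varepsilon_1)(1+\varepsilon_1)^d>1$.

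In the chart at each $a\in\mathcal A$, apply (A5) to two centered cubes.

- In the cube of side $b$, at radius $(1+\varepsilon_1)r_n$, there is a component of diameter at least $b/2$. Choose $x_a$ in it.
- In the cube of side $(8+2\sqrt d)b$, at radius $(1+2\varepsilon_1)r_n$, only one component has diameter at least $b/3$.

Each failure probability is at most $e^{-c\log^2n}$, so with high probability these statements hold for all $a$.

If $a\sim a'$, the components containing $x_a$ and $x_{a'}$ both lie in the larger cube at $a$. The change of chart has distortion $1+o(1)$. Each component therefore remains connected at radius $(1+2\varepsilon_1)r_n$ and has diameter at least $b/3$. By uniqueness they are joined within that cube, which proves (b).

For (d), center $B_0$ at a minimizer of $f$. Take it so small that, on the doubled ball, $f\le(1+\varepsilon_1)f_{\min}$ and the chart has distortion at most $1+\varepsilon_1$. With high probability, the samples in this chart are contained in a Poisson process of intensity $(1+\varepsilon_1)^2nf_{\min}$. This process is subcritical at radius $(1+\varepsilon_1)(1-\varepsilon)r_n$, because $(1+\varepsilon_1)^{d+2}(1-\varepsilon)^d<1$.

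By (A5) and Mecke's formula, the expected number of its points in the chart whose component has more than $\log^2n$ points is at most $Cne^{-c\log^2n}$. Hence, with high probability, no $(1-\varepsilon)r_n$-path from $B_0$ leaves the doubled ball, and each cluster meeting $B_0$ has diameter at most $r_n\log^2n\le Lb$.

### C.2 Local connections: part (c)

*Step 1: every sample starts a long path.* Suppose that the $(1+\varepsilon)R_n$-cluster of $X_i$ lies in $B(X_i,b)$. In the chart at $X_i$, let $X_j$ and $X_l$ be its points with the smallest and largest first coordinate. Consider the open half-balls of radius $(1+\varepsilon/2)R_n$ to the left of $X_j$ and to the right of $X_l$. They are disjoint, contain no samples, and have total $\mu$-mass at least $(1+\varepsilon/2)(\log n)/n$.

The expected number of triples $(i,j,l)$, not necessarily distinct, with $X_j,X_l\in B(X_i,b)$ is $O(nm^2)$. Conditioning on the triple bounds the probability that such a cluster exists by
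$$Cnm^2\Big(1-\frac{(1+\varepsilon/2)\log n}n\Big)^{n-3}\to0 .$$

*Step 2: there are few holes locally.* Call $x\in\mathcal M$ *vacant* if $B(x,R_n/4)$ contains no sample. Fix a maximal $R_n/8$-separated set, and call one of its points $z$ a *hole* if $B(z,R_n/20)$ contains no sample. Every vacant point is within $R_n/8$ of a hole.

The balls $B(z,R_n/20)$ are disjoint and have mass at least $c(\log n)/n$. Thus any $j$ specified points are all holes with probability at most $n^{-cj}$. Each ball $B(a,(L+1)b)$ contains polylogarithmically many candidates. A union bound gives a constant $K_0\ge1$ such that, with high probability, each of these balls contains at most $K_0$ holes.

*Step 3: joining two long paths.* Let $X$ be a sample in $B(a,\sqrt d\,b)$. Follow a path from Step 1 until it first leaves $B(X,b)$. Some vertex $x$ of this path is at distance at least $b/(4K_0)$ from all the holes in $B(a,(L+1)b)$. Otherwise, taking distances from $X$ would cover $[0,b]$ by $K_0$ intervals of length $b/(2K_0)+4R_n$, which is impossible for large $n$. A second sample $X'$ in the same ball gives a vertex $x'$ in the same way.

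Work in the chart at $a$, and consider points $z$ in the centered ball of radius $b$. Those for which $[x,z]$ or $[x',z]$ passes within $R_n$ of a hole lie in at most $2K_0$ cones of length $O(b)$ and aperture $O(R_n/b)$. Since $d\ge2$, these cones have volume $o(b^d)$. Hence there is a $z$ for which neither segment contains a vacant point.

Place points along the two segments with spacing at most $R_n/2$ on $\mathcal M$, and replace each by a sample within distance $R_n/4$. This gives an $R_n$-path from $x$ to $x'$. For $L$ large enough, all three paths lie in $B(a,Lb)$, which proves (c).

### C.3 Isolated points and gaps: parts (e)–(g)

In a fixed region where $f\le(1+\varepsilon_1)f_{\min}$, pack at least $cn/\log n$ disjoint balls of radius $(1-\varepsilon/2)R_n$. For large $n$ their masses satisfy $w_j\le(1-\varepsilon_1)(\log n)/n$. Let $A_j$ be the event that the $j$th ball contains exactly one sample, and that this sample lies within $\varepsilon R_n/2$ of the center. If $w_j'$ is the mass of this smaller ball, then
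$$\mathbb P(A_j)=nw_j'(1-w_j)^{n-1}\ge cn^{-1+\varepsilon_1},$$
and, for $j\ne l$,
$$\mathbb P(A_j\cap A_l)=n(n-1)w_j'w_l'(1-w_j-w_l)^{n-2}\le(1+o(1))\,\mathbb P(A_j)\mathbb P(A_l).$$
Since $\sum_j\mathbb P(A_j)\to\infty$, Chebyshev's inequality proves (e).

For $d=1$, apply the same argument to empty balls in each of two fixed disjoint closed arcs near a minimizer of $f$. The two resulting gaps cut the curve into two pieces. Each piece contains a fixed arc, and so contains at least $cn$ samples with high probability. Samples within distance $b$ of the opposite piece lie within $O(b)$ of one of the gaps. Together with (a), this proves (g).

Finally, the arc from $X_i$ to the next sample satisfies $\mathbb P(s_i>t)\le e^{-(n-1)f_{\min}t}$. As $\ell=(1+\varepsilon)(\log n)/(nf_{\min})$, we obtain $n\,\mathbb P(s_i>\ell)\to0$ and $\mathbb E\,n^{s_i/\ell}\le C$. A union bound and Markov's inequality give (f). ∎

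## D Proofs of Technical Lemmas

### D.1 Moment estimates

For $x\in\mathcal M$, split $z\in\mathbb R^D$ into tangent and normal parts $z^\top$ and $z^\perp$. Let $\phi^\top$ and $\phi^\perp$ be the standard Gaussian densities of these parts. Put $K(x,y)=\phi_\sigma(y-x)/p(y)$.

Restricting the integral defining $p$ to $B(x,\sigma)$ gives the first bound below. The second follows from (A1):
$$K(x,x+\sigma z)\le C\sigma^{-d}e^{|z|},\qquad p\le C\sigma^{d-D}. \tag{7}$$
In particular, $K(x,x+\sigma z)\ge c\sigma^{-d}$ for bounded $z$. Rescaling a chart at $x$ gives, for fixed $x$ and $z$,
$$\sigma^{D-d}p(x+\sigma z)\to f(x)\phi^\perp(z^\perp)\qquad(\sigma\to0). \tag{8}$$

**Lemma D.1.** *Let $d\ge1$, $\sigma\le1$ and $N\ge1$. Let $\theta$ be a nonrandom kernel with $|\theta|\le CK$.*

1. *For every $q<\infty$, $\big\|\int\theta(x,\cdot)\,(\mu_n-\mu)(\mathrm dx)\big\|_{L^q(p)}=O_P(N^{-1/2})$.*
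2. *If $\sigma^df(x)\theta(x,x+\sigma z)\to\theta_x(z)$ pointwise as $\sigma\to0$, then*
$$\sigma^d\iint|\theta(x,y)|^2p(y)\,\mathrm dy\,\mu(\mathrm dx)\to\int_{\mathcal M}\int|\theta_x(z)|^2\phi^\perp(z^\perp)\,\mathrm dz\,\mathrm{dvol}_{\mathcal M}(x).$$

*Proof.* For $r\ge0$, (7) gives
$$\iint K^{r+1}p\,\mathrm dy\,\mathrm d\mu\le C\sigma^{-dr}\,\mathbb Ee^{r|Z|}.$$
Since $K(\cdot,y)\mu$ is a probability measure, Jensen's inequality gives $(\int K^2\mathrm d\mu)^{q/2}\le\int K^{q/2+1}\mathrm d\mu$ for $q\ge2$. Apply Rosenthal's inequality at each $y$ and integrate against $p$. The expected $q$th power of the norm in part 1 is then at most $C(N^{-q/2}+N^{1-q})$.

For part 2, substitute $y=x+\sigma z$ and use (8). By (7), the integrand is dominated by $Ce^{|z|}\phi_1(z)$. ∎

Taking $\theta=K$ yields $\|\delta\|_{L^q(p)}=O_P(N^{-1/2})$. As $\sigma\to0$, it also yields $N\,\mathbb E\chi^2(\widehat p\|p)\to(4\pi)^{-d/2}\mathrm{vol}(\mathcal M)$.

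### D.2 Proof of Lemma 2

Since $\rho^{-1}-1=-\delta/\rho$, it suffices to show $\int\rho^{-q}p=O_P(1)$ for every $q\ge1$. Given $y$, define $x^*$ and $a$ as in (A2).

Suppose first that $a\le\tau/2$. Then $|y-x|^2-a^2$ lies between $\frac12|x-x^*|^2$ and $\frac32|x-x^*|^2$ for all $x\in\mathcal M$. With (A1), this gives, for every integer $j\ge1$,
$$\rho(y)\ge c\,\sigma^{-d}e^{-j^2}\mu_n\big(B(x^*,j\sigma)\big).$$
Let $j_*$ be the least $j\ge1$ with $\mu_n(B(x^*,j\sigma))\ge\frac12\mu(B(x^*,j\sigma))$. Then $\rho(y)^{-1}\le Ce^{j_*^2}$. Chernoff's bound gives $\mathbb P(j_*>j)\le e^{-cNj^d}$ when $j\sigma\le\operatorname{diam}\mathcal M$, and the probability is zero for larger $j$. Because $d\ge2$ and $N\to\infty$,
$$\mathbb E\rho(y)^{-q}\le C\Big(1+\sum_{j\ge1}e^{q(j+1)^2-cNj^d}\Big)\le C$$
for large $n$, uniformly over such $y$.

Now suppose that $a>\tau/2$. Fix $r^2=\tau^2/(12q)$. With high probability, every ball $B(x,r)$ with $x\in\mathcal M$ has $\mu_n$-mass at least $c$. On this event (A2) gives
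$$p(y)\le C\sigma^{-D}e^{-a^2/(2\sigma^2)},\qquad\rho(y)^{-q}\le Ce^{q(1+a/\tau)r^2/(2\sigma^2)}\le Ce^{a^2/(4\sigma^2)} .$$
The integral of $\rho^{-q}p$ over this region therefore tends to zero. ∎

### D.3 Proof of Lemma B.2

Testing with the extensions $U$ of the first $j+1$ eigenfunctions on $\mathcal M$ gives $\widehat\lambda_j\le\lambda_j+o_P(1)$.

For the converse, put $g=PF|_{\mathcal M}$. For fixed $s\in[1,2)$, Jensen's inequality and (6) give, uniformly in $F$,
$$\|g\|_{L^s(\mu)}\le(1+o_P(1))\|F\|_{L^2(\widehat p)},\qquad\|\nabla g\|_{L^s(\mu)}\le(1+o_P(1))\,\mathcal E(F)^{1/2}. \tag{9}$$
We also need to compare $L^2$ norms. Define
$$w(x)=\frac1n\sum_i\frac{\mathbf 1(|x-X_i|\le\sigma)}{\mu(B(X_i,\sigma))}.$$
By (A1), $\mathbb Ew\to1$ uniformly. Rosenthal's inequality then gives $\|w-1\|_{L^q(\mu)}=o_P(1)$ for every $q<\infty$.

If $|x-X_i|\le\sigma$, the $\chi^2$ divergence between $\mathcal N(x,\sigma^2I_D)$ and $\mathcal N(X_i,\sigma^2I_D)$ is at most $e-1$. Cauchy–Schwarz and (A4) therefore give
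$$\mathbb E_Z\big(F(X_i+\sigma Z)-g(x)\big)^2\le e\,\sigma^2P|\nabla F|^2(X_i).$$
Average over $i$ and over $x$ drawn from $\mu$ conditioned on $B(X_i,\sigma)$. The triangle inequality yields
$$\big|\,\|F\|_{L^2(\widehat p)}-\|g\|_{L^2(w\mu)}\big|\le2\sigma\,\mathcal E(F)^{1/2}. \tag{10}$$

Any subsequence has a further subsequence along which all these $o_P(1)$ terms, for rational exponents, vanish almost surely. Fix such a realization, and pass to a subsequence along which $\widehat\lambda_j$ converges to its lower limit $\lambda_*$. Let $F_0,\dots,F_j$ be the first orthonormal eigenfunctions of (1).

For $s\in(2d/(d+2),2)$, the space $W^{1,s}(\mathcal M)$ embeds compactly in $L^r(\mathcal M)$ for some $r>2$. By (9), along a further subsequence each $PF_l$ converges in $L^r(\mu)$ to a function $g_l$. For a unit vector $(c_l)$, (10) shows that $\|\sum c_lg_l\|_{L^2(\mu)}=1$. By (9) and weak lower semicontinuity, $\|\nabla\sum c_lg_l\|^2_{L^s(\mu)}\le\lambda_*$ for every $s\in(1,2)$, and hence also for $s=2$. The min–max principle gives $\lambda_j\le\lambda_*$. ∎

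### D.4 Proof of Lemma B.3

On $\mathcal M$ we have $\nabla U=\nabla u$. The ambient Hessian $\nabla^2U$ has tangential block $\nabla^2_{\mathcal M}u$, mixed block $\mathrm{II}(\nabla u,\cdot)$, and zero normal block.

Put $H=|\nabla U|^2-\lambda U^2$, and let $\Delta$ be the ambient Laplacian. Taylor expansion and the law of large numbers give
$$\mathcal R(U,U)=\int PH\,\mathrm d\mu_n=\mathsf G_n(u)+\frac{\sigma^2}2\int\Delta H\,\mathrm d\mu+o_P(\sigma^2).$$
Here
$$\tfrac12\Delta H=|\nabla^2U|^2-\lambda|\nabla U|^2+\big(\nabla U\cdot\nabla\Delta U-\lambda U\Delta U\big).$$
The last bracket integrates to zero by the eigenvalue equation. Bochner's formula gives
$$\int|\nabla_{\mathcal M}^2u|^2\mathrm d\mu=\int\big(\lambda|\nabla u|^2-\mathrm{Ric}_f(\nabla u,\nabla u)\big)\mathrm d\mu .$$
Thus $\frac12\int\Delta H\,\mathrm d\mu=\mathsf B(u)$, which proves the first claim.

For the second claim, let $g=PF$, viewed as a function on $\mathbb R^D$. Expand $U(x+\sigma z)$ and $\nabla U(x+\sigma z)$ to first order, and integrate by parts in the Gaussian variable. Bounding the remainder by Hölder's inequality, we find that the integral in the lemma equals
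$$\int(\nabla u\cdot\nabla g-\lambda ug)\,\mathrm d\mu+\sigma^2\int\big(\nabla^2U:\nabla^2g-\lambda\nabla u\cdot\nabla g\big)\,\mathrm d\mu+O\big(\sigma^2\|F\|_{W^{1,3/2}(p)}\big).$$
The first integral is zero.

Let $T$ be the tangent projection, and let $v_1,\dots,v_D$ be the columns of $T\,\nabla^2U\,(2I-T)$. They are smooth tangent vector fields. Since the normal block of $\nabla^2U$ vanishes,
$$\nabla^2U:\nabla^2g=\sum_lv_l\cdot\nabla(\partial_lg).$$
Integration by parts on $\mathcal M$ therefore bounds the second integral by $C\int|\nabla g|\,\mathrm d\mu\le C\|\nabla F\|_{L^1(p)}$. ∎

### D.5 Proof of Lemma B.4

In this proof, $O_P$ and $o_P$ refer to fixed $\eta$. Constants multiplying a power of $\eta$ do not depend on $\eta$.

**Construction.** No nonzero harmonic function lies in $L^2(\mathbb R^d)$, so $\Delta C_c^\infty$ is dense in that space. Averaging over rotations, we can choose a radial $h\in C_c^\infty(\mathbb R^d)$ with $\|\Delta h-\phi^\top\|_{L^2}\le\eta$. Let $\zeta\in C_c^\infty(\mathbb R^{D-d})$ be a radial cutoff with $0\le\zeta\le1$ and $|\nabla\zeta|\le1$.

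At $x\in\mathcal M$, regard $h$ as a function of $z^\top$ and $\zeta$ as a function of $z^\perp$. With $v=\nabla u(x)$, define
$$\psi_x=\zeta\,\partial_vh,\qquad j_x=\zeta\,\phi^\perp\,(v\,\Delta h-\nabla\partial_vh).$$
Both are compactly supported, and $\operatorname{div}j_x=0$. The remainder in this approximate Helmholtz decomposition is
$$\theta_x:=\phi^\top v-j_x/\phi^\perp-\nabla\psi_x=(\phi^\top-\zeta\Delta h)\,v-\partial_vh\,\nabla\zeta .$$
Radial symmetry and Plancherel's identity give $\|\nabla\partial_vh\|_{L^2}^2=|v|^2\|\Delta h\|_{L^2}^2/d$. Also $\|\phi^\top\|_{L^2}^2=(4\pi)^{-d/2}$. If $\zeta=1$ on a sufficiently large ball, it follows that
$$\int|\theta_x|^2\phi^\perp\,\mathrm dz\le C\eta^2,\qquad\Big|\int|\nabla\psi_x|^2\phi^\perp\,\mathrm dz-\frac{|v|^2}{d(4\pi)^{d/2}}\Big|\le C\eta. \tag{11}$$

Now set
$$\Psi(y)=\sigma^{1-d}\int\frac1{f(x)}\,\psi_x\Big(\frac{y-x}\sigma\Big)(\mu_n-\mu)(\mathrm dx),$$
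$$J(y)=\sigma^{-D}\int j_x\Big(\frac{y-x}\sigma\Big)(\mu_n-\mu)(\mathrm dx),\qquad\Theta=\delta\nabla U-J/p-\nabla\Psi .$$
By (7), each of $\delta$, $\Psi/\sigma$, $\nabla\Psi$ and $\Theta$ has the form in Lemma D.1. All their $L^q(p)$ norms are therefore $O_P(N^{-1/2})$. In particular, $\|\Psi\|^2_{L^2(\widehat p)}=O_P(\sigma^2/N)$, which proves the third claim.

By (8), the kernel of $\Theta$ has limiting profile $\theta_x$. Lemma D.1 and (11) give $\limsup N\,\mathbb E\|\Theta\|_{L^2(p)}^2\le C\eta^2$. Hence
$$\mathbb P\big(\|\Theta\|_{L^2(p)}^2>\eta/N\big)\le C\eta+o(1). \tag{12}$$

**Energy.** Write $\nabla\Psi=n^{-1}\sum_i(\xi_{X_i}-\mathbb E\xi_{X_1})$, where $\xi_x(y)=\sigma^{-d}f(x)^{-1}(\nabla\psi_x)((y-x)/\sigma)$. By (7),
$$|\langle\xi_x,\xi_{x'}\rangle_{L^2(p)}|\le C_\eta\,\sigma^{-d}\,\mathbf 1(|x-x'|\le C_\eta\sigma),$$
so centering changes these inner products by $O(1)$.

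Expand $\|\nabla\Psi\|_{L^2(p)}^2$ as a double sum. The off-diagonal part is a degenerate U-statistic with mean zero and variance $O(n^{-2}\sigma^{-d})=o(N^{-2})$. The diagonal part has variance $O(n^{-1}N^{-2})$. By Lemma D.1 and (11), its mean is $(\mathsf A(u)+O(\eta)+o(1))/N$. Replacing $p$ by $\widehat p$ adds $\int|\nabla\Psi|^2\delta\,p=O_P(N^{-3/2})$. This proves the second claim.

**Residual.** Let $\|F\|_{H^1}\le1$. All estimates below are uniform over such $F$. Since $J$ is compactly supported and divergence-free, $\int J\cdot\nabla F=0$. Therefore
$$\begin{aligned}\mathcal R(U-\Psi,F)={}&\int(\nabla U\cdot\nabla F-\lambda UF)\,p-\int\delta\,\nabla\Psi\cdot\nabla F\,p+\lambda\int\Psi F\,\widehat p\\&+\int\Theta\cdot\nabla F\,p-\lambda\int\delta\,UF\,p .\end{aligned}$$
By Lemma B.3 and (6), the first three terms are $O_P(\sigma^2)$, $O_P(N^{-1})$ and $O_P(\sigma N^{-1/2})$. Each is $o_P(\sqrt{e_n})$. By Cauchy–Schwarz and Lemma 2, the square of the fourth term is at most
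$$\int|\Theta|^2\rho^{-1}p\le\|\Theta\|_{L^2(p)}^2+\|\Theta\|_{L^4(p)}^2\|\rho^{-1}-1\|_{L^2(p)}=\|\Theta\|_{L^2(p)}^2+o_P(N^{-1}).$$

It remains to show that the fifth term is $o_P(N^{-1/2})$. Put $H=UF$. By (6), $\|H\|_{W^{1,3/2}(p)}\le C$ with high probability. Let $X\sim\mu$ and $Y=X+\sigma Z$ be independent of the sample. Then
$$\int H\delta\,p=\mathbb E_{X,Y}\big[(H(Y)-PH(X))\,\delta(Y)\big]+\int PH\cdot P\delta\,\mathrm d\mu .$$
The first term is $O_P(\sigma N^{-1/2})$ by (A4) and Hölder's inequality.

In the second term, $PH$ ranges over a fixed bounded subset of $W^{1,3/2}(\mathcal M)$. For any $t>0$, Rellich's theorem covers this set by finitely many $L^{3/2}(\mu)$-balls of radius $t$ with bounded, nonrandom centers. Replacing $PH$ by a center $a$ costs at most $t\|P\delta\|_{L^3(\mu)}\le t\|\delta\|_{L^3(p)}$. With the bounded function $\bar a(y)=\mathbb E[a(X)\mid Y=y]$,
$$\int a\,P\delta\,\mathrm d\mu=\int P\bar a\,\mathrm d(\mu_n-\mu)=O_P(n^{-1/2})=o_P(N^{-1/2}).$$
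Since $t$ is arbitrary, the fifth term is $o_P(N^{-1/2})$.

We have shown that $\mathrm{res}(U-\Psi)\le\|\Theta\|_{L^2(p)}+o_P(\sqrt{e_n})$. Together with (12), this proves the first claim. ∎
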